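# A square-root law for re-weighted least squares with Gaussian inputs and heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many robust regression routines work by solving a sequence of weighted least squares problems. We determine how many such fits are needed to reach sub-Gaussian accuracy with probability $1-\delta$. The setting is linear regression with $n\ge 2d$ Gaussian inputs in $\mathbb{R}^d$, independent noise of finite variance, and no prior bound on the regression vector. The learner reaches the inputs only through the solver. For $1\le\log(1/\delta)\le cn$, the optimal number of fits is, up to absolute constants,

$$\min\left\{d,\ 1+\sqrt{\log(1/\delta)/\log n}\right\}.$$

The lower bound covers every adaptive, randomized choice of weights and working responses, and holds for one fixed noise law known to the learner. The square-root term is attained by repeatedly discarding the largest losses, with no knowledge of the noise. In contrast, for $n\ge6d$ the routine of Holland and Ikeda, in the configuration they test, can fail with probability polynomial in $1/n$ however long it runs.

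## 1 Introduction

Consider estimating $w^*\in\mathbb{R}^d$ from $n$ observations $y_i=x_i^Tw^*+\epsilon_i$, where the inputs are standard Gaussian and the noise has second moment $\sigma^2$. Under Gaussian noise, ordinary least squares (OLS) satisfies

$$\|\widehat w-w^*\|\le A\sigma\sqrt{\frac{d+\log(1/\delta)}{n}} \tag{1}$$

with probability $1-\delta$, for a constant $A$ and $n\gtrsim d+\log(1/\delta)$. Under heavy-tailed noise its error grows polynomially in $1/\delta$. Following Catoni [8], several robust estimators have been shown to restore (1) [15, 22].

In practice, a robust estimate is often obtained by calling a least squares solver repeatedly with changing weights. The `fRLM` routine of Holland and Ikeda [13] starts from OLS, lowers the weights of points whose losses are atypical, and fits again. It needs no prior information about the noise. In their conclusion, those authors ask how formal guarantees trade off against additional computation, for their method and for its competitors.

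We answer this question for the input distribution of their simulations, measuring cost by the number of fits. Existing analyses suggest that each fit adds a roughly fixed amount to $\log(1/\delta)$. We show that fits compound: $T$ of them support a value of $\log(1/\delta)$ of order $T^2\log n$, up to a ceiling of order $n$. As long as $T\le d-2$, no way of choosing the weights does better uniformly in $w^*$.

Section 2 reviews earlier work. Section 3 defines the class of procedures, explains the square root informally, and gives an algorithm. The formal results are in section 4, and section 5 concludes. Proofs are in Appendix B.

## 2 Background and contributions

**Related work** One line of work fits OLS on about $\log(1/\delta)$ disjoint blocks and aggregates the results, as in Minsker [17] and Hsu and Sabato [14]. These fits are small and can run in parallel. The guarantees need $n\gtrsim d\log(1/\delta)$, and have the product $d\log(1/\delta)$ in place of the sum in (1). The recent residual-pruning method of Tajdini et al. [23] works under much weaker distributional assumptions than ours. It starts from order $\log(1/\delta)$ least absolute deviations fits, and then makes order $\log n$ calls to a subroutine that is already robust.

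A second line studies re-fitting on the whole sample. Discarding the largest residuals is the concentration step of Rousseeuw and Van Driessen [21]. Bhatia et al. [3] prove that it converges geometrically, with an iteration count logarithmic in the size of the corruption. With only a variance bound, the root mean square noise can be as large as $\sigma/\sqrt\delta$ with probability about $\delta$, so this analysis also calls for order $\log(1/\delta)$ fits. For smooth weights, Mukhoty et al. [18] and Peng et al. [20] give global linear rates. The latter also prove superlinear rates in a neighbourhood determined by the smallest outlier. Ene and Vladu [11] give worst-case upper bounds for $\ell_1$ regression.

Lower bounds are known for other kinds of access, such as label queries [9] and matrix-vector products [6]. We know of no earlier statistical lower bound for adaptive weighted least squares queries. The obstacle is that a fit depends non-linearly on the design, so conditioning on it does not leave a Gaussian matrix.

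Our proofs borrow several ideas. The upper bound uses the reduction of robust regression to sparse recovery [7, 4] and a one-step estimate in the style of hard thresholding pursuit [12]. It also uses the observation of Needell and Tropp [19] that iteration counts depend on the number of magnitude bands a signal occupies. In the lower bound, the use of rotational invariance is standard [6], the determinant in Lemma 6 is of Kac–Rice type [2], and Lemma 7 is a volume argument in the spirit of [1].

**Our contributions** For Gaussian inputs and independent noise, we prove the following.

- Under a fixed Pareto-type law of variance one, every procedure with $T\le d-2$ fits has, for some $w^*$, error at least $n$ with probability at least $n^{-151T^2}$.
- For $n\ge2d$ and $1\le\log(1/\delta)\le cn$, iterated trimming attains (1) with $O(1+\sqrt{\log(1/\delta)/\log n})$ fits, for every noise law of finite variance.
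- For symmetric tails of log-Normal type, with $n\ge2d$ and $1\le\log(1/\delta)\le cn^{0.9}$, the square root becomes a cube root.
- For $n\ge6d$, the tested configuration of `fRLM` fails under the Pareto-type law with probability at least $cn^{-12}$, whatever the number of iterations.

## 3 Learning by repeated fitting

**The learning task** Write $y=Xw^*+\epsilon$. The $n\times d$ matrix $X$ has independent $N(0,1)$ entries and rows $x_i^T$. The $\epsilon_i$ are i.i.d. and independent of $X$, with $0<\sigma^2:=\mathbf{E}\,\epsilon_1^2<\infty$. The excess quadratic risk of $w$ is then $\|w-w^*\|^2$.

**Definition 1** ($T$-fit procedure)**.** The learner receives $y$ and an independent random seed. In round $t=1,\dots,T$ it chooses weights $\alpha_t\in[0,\infty)^n$, at least $d$ of them positive, and a working response $b_t\in\mathbb{R}^n$. It then observes

$$w_t:=\arg\min_{w}\sum_{i=1}^n\alpha_{t,i}(b_{t,i}-x_i^Tw)^2\qquad\text{and}\qquad f_t:=Xw_t .$$

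Finally it outputs $\widehat w\in\mathbb{R}^d$. Each choice, and the output, may be any Borel function of what has been observed.

Computation between fits is free. In particular, the learner can evaluate all residuals at every point in the span of its fits. It cannot otherwise read $X$.

*Example* 2 (Procedures covered). The `fRLM` routine [13, Algorithm 1] takes $b_t=y$ and starts with equal weights. Given the current squared residuals $l_i$, a pivot $\gamma$ and a scale $s$ computed from them, it sets

$$\alpha_i=\psi(u_i)/u_i,\qquad u_i=(l_i-\gamma)/s, \tag{2}$$

where $\psi$ is a bounded odd function. Its stopping rule also depends only on the losses. Definition 1 further covers classical re-weighted least squares started from OLS, and the unregularized block methods of [17, 14]. Working responses allow Newton steps from the current fit, for any residual loss with positive second derivative. ■

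**Where the square root comes from** The following picture is informal. An error of size $R$ that is left in a fit disturbs the other residuals by about $R/\mathrm{poly}(n)$, which hides all smaller errors. If there are errors of sizes $n^{c},n^{2c},\dots,n^{Tc}$, each fit should therefore expose only one of them. Under polynomial tails, such a configuration has probability

$$\prod_{t\le T}n^{-\Theta(t)}=n^{-\Theta(T^2)}.$$

The lower bound must show that no ingenious use of exact answers avoids this obstruction. The upper bound must show that there is no likelier one.

**A trimming routine** Algorithm 1 uses only zero-one weights, the true responses, and the ranks of the losses. Here $C_0$ is a sufficiently large absolute integer. The smaller trimming level $m_0$ matters only at extremely high confidence.

> **Algorithm 1** Iterated trimming, with inputs $\delta$ and an integer $N\ge1$
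>
> $m\leftarrow\lceil\log(1/\delta)\rceil+3$, $\quad T\leftarrow2C_0N$, $\quad S_1\leftarrow\emptyset$
>
> $m_0\leftarrow m$ if $m\le n^{0.9}$, and $m_0\leftarrow\lceil n^{0.6}\rceil$ otherwise
>
> **for** $t=1,\dots,T$ **do**
>
> $\quad w_t\leftarrow\arg\min_w\sum_{i\notin S_t}(y_i-x_i^Tw)^2$
>
> $\quad j\leftarrow m_0$ if $t\le C_0N$, and $j\leftarrow m$ otherwise
>
> $\quad S_{t+1}\leftarrow$ indices of the $j$ largest of all $n$ losses $(y_i-x_i^Tw_t)^2$
>
> **end for**
>
> **return** $w_T$

## 4 Analysis of the number of fits

We state the main theorem in 4.1 and its two halves in 4.2 and 4.3. Section 4.4 treats other tails and `fRLM`.

### 4.1 Preliminaries and main result

**Notation** Put $k:=\log(1/\delta)$ and $[n]:=\{1,\dots,n\}$. For $I\subseteq[n]$, the vector $v_I$ agrees with $v$ on $I$ and is zero elsewhere. Unmarked norms are Euclidean or operator norms, and $e_i$ is the $i$th coordinate vector. The letters $c,C$ denote absolute constants that may change between lines. Ties are broken by index.

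Let $\Omega$ be the set of designs whose $d\times d$ minors are all non-zero. It has probability one, and on it every fit is unique.

**Cost of a guarantee** Let $T^*$ be the least $T\ge1$ for which some $T$-fit procedure satisfies (1) with probability at least $1-\delta$, for every $w^*$ and every noise law of finite variance.

**Theorem 3** (Square-root law)**.** *There are absolute constants $c_0,A_0>0$ such that, whenever $n\ge2d$, $1\le k\le c_0n$ and $A_0\le A<n$,*

$$c\min\left\{d,\ 1+\sqrt{\frac{k}{\log n}}\right\}\ \le\ T^*\ \le\ C\min\left\{d,\ 1+\sqrt{\frac{k}{\log n}}\right\}.$$

Thus a bounded number of fits suffices when $\delta$ is polynomial in $1/n$. Accepting a much larger constant $A$ does not change the order of the cost. The term $d$ appears because $d$ fits can reveal all of $X$, after which Definition 1 imposes no restriction.

### 4.2 A lower bound for all procedures

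**Theorem 4** (Limit on confidence)**.** *Let $1\le T\le d-2$ and $d\le n$. Suppose the noise has a bounded density $p$, and let $\tau>0$ satisfy $\mathbf{P}\{\|\epsilon\|_\infty\le\tau\}\ge1/2$. Set*

$$R:=n^{10T}\tau,\qquad \omega:=\frac{\inf_{|u|\le R}p(u)}{\sup_up(u)}.$$

*For every $T$-fit procedure, which may depend on $p$, there is a $w^*$ with $\|w^*\|=R$ such that*

$$\mathbf{P}\{\|\widehat w-w^*\|\ge\tau\}\ \ge\ 2^{-T^2}n^{-6T}\omega^{3T}.$$

*In particular, for the unit-variance density*

$$p(u)=\tfrac32(1+|u|)^{-4} \tag{3}$$

*and $\tau=n$, this probability is at least $n^{-151T^2}$.*

*Remark* 5. The large norm of $w^*$ stops the learner from spotting outliers by looking at $y$ itself. For a regression-equivariant procedure, the law of $\widehat w-w^*$ does not depend on $w^*$, so the bound holds at every $w^*$. This includes any routine that starts from OLS, chooses weights from residuals, and returns one of its fits by a rule based on residuals. ■

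The proof rests on three lemmas. Fix a deterministic procedure, and define

$$g_t:=\mathrm{diag}(\alpha_t)(b_t-f_t),\qquad W_t:=\mathrm{span}\{w_1,\dots,w_t\},\qquad G_t:=\mathrm{span}\{g_1,\dots,g_t\}.$$

Fix $y$ and a sequence of $t$ answers produced by some design in $\Omega$. By the normal equations and induction, a design in $\Omega$ produces these answers exactly when it lies in the affine space

$$\mathcal A=\{X:\ Xw_s=f_s,\ X^Tg_s=0\ \text{ for all }s\le t\}.$$

We call $\mathcal A$ a *cell of level $t$*. Integrals over affine spaces use their Lebesgue measure. If an affine space meets $\Omega$, almost all of it lies in $\Omega$.

Say that a polynomial $q$ on $\mathbb{R}^{n\times d}$ has *order at most $r$* if $\lambda\mapsto q(X+\lambda B)$ has degree at most $r$ for all $X$ and all rank-one $B$. The first lemma says that conditioning on $t$ fits tilts Lebesgue measure only by a polynomial of order $2t$, however the queries are chosen.

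**Lemma 6** (Conditioning on fits)**.** *Let $\phi,\phi'\ge0$ be Borel functions of $X$ that vanish off $\Omega$. Suppose that*

$$\int_{\mathcal A}\phi\,|q|\le\int_{\mathcal A}\phi'\,|q|$$

*for every cell $\mathcal A$ of level $t$ and every $q$ of order at most $2t$. Then $\int\phi\,dX\le\int\phi'\,dX$.*

Since $X^Tg_s=0$, the learner knows each $g_s^T\epsilon=g_s^Ty$ exactly. An undetectable change to the noise must therefore be orthogonal to $G_t$. The second lemma shows that, over the whole run, $2T$ coordinates suffice to make the necessary corrections.

**Lemma 7** (Reusable coordinates)**.** *There are sets $\emptyset=I_0\subseteq\dots\subseteq I_T\subseteq[n]$, with $|I_T|\le2T$ and $I_t$ a Borel function of $g_1,\dots,g_t$, that have the following property. For every $t$ and $j\in[n]$, some vector $c_j$ supported on $I_t$ satisfies $\|c_j\|_1\le n^2$ and $e_j-c_j\perp G_t$.*

Together these let us hide one new error per round and account for its probability.

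**Lemma 8** (The fits miss the target)**.** *Under the assumptions of Theorem 4, for every deterministic procedure and every $w^*$ of norm $R$,*

$$\mathbf{P}\{\mathrm{dist}(w^*,W_T)\ge\tau\}\ \ge\ 2\cdot2^{-T^2}n^{-6T}\omega^{3T}.$$

A symmetry argument then handles outputs that lie outside $W_T$.

### 4.3 A matching upper bound

Let $H:=X(X^TX)^{-1}X^T$ and $K:=H-(d/n)I$. Define

$$|v|_j:=\max_{|J|\le j}\|v_J\|,\qquad \kappa_j:=\max_{|J|,|J'|\le j}\|K_{J,J'}\|,$$

where $K_{J,J'}$ is a submatrix. Removing the multiple of the identity is what gives fast contraction even when $d$ is proportional to $n$.

**Lemma 9** (One trimming step)**.** *Let $n\ge2d$ and $\kappa_j\le1/4$. Let $O$ index the $j$ largest $|\epsilon_i|$, and put $\xi:=\epsilon-\epsilon_O$. Given $|S|\le j$, fit least squares outside $S$, and let $S^+$ index the $j$ largest resulting losses. Then*

$$\|\epsilon_{O\setminus S^+}\|\le16\,|K\epsilon_{O\setminus S}|_j+18\|\xi\|.$$

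**Theorem 10** (Confidence of iterated trimming)**.** *For suitable absolute constants $c_0,C_0,A_0$, let $n\ge2d$ and $1\le k\le c_0n$. With $N=\lceil\sqrt{m/\log n}\,\rceil$, Algorithm 1 satisfies (1) with $A=A_0$ and probability at least $1-\delta$. If $m\le n^{0.9}$, the same holds for any $N\ge1$ such that*

$$\left(n\,\mathbf{P}\{|\epsilon_1|>\sigma n^N\}\right)^N\le e^{-m}. \tag{4}$$

The algorithm is affine equivariant. The theorem therefore extends to Gaussian inputs with any unknown invertible covariance, with error measured in the prediction norm.

### 4.4 Other tails, and the `fRLM` routine

Both Theorem 4 and condition (4) involve the probability of about $T$ errors of size $n^{\Theta(T)}$. They can therefore match for individual noise laws as well.

**Corollary 11** (Log-Normal-type tails)**.** *Fix $\beta>1$ and the density $p(u)\propto\exp(-\log^\beta(1+|u|))$. Let $n\ge2d$, $1\le k\le c_0n^{0.9}$ and $A_0\le A<n$. The least number of fits that gives (1) with probability $1-\delta$, for this law and all $w^*$, is*

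$$\min\left\{d,\ 1+\left(k/\log^\beta n\right)^{1/(1+\beta)}\right\}$$

*up to factors depending only on $\beta$.*

The experiments in [13] use (2) with the Gudermannian $\psi(u)=2\arctan(e^u)-\pi/2$, the mean loss as $\gamma$, and a scale equation whose solution $s$ is a median of the $|l_i-\gamma|$. With these choices, further iterations cannot deliver exponential confidence.

**Proposition 12** (A ceiling for the mean pivot)**.** *Let $n\ge6d$, and let the noise have density (3). Run `fRLM` with the choices above, with $s$ computed exactly. For every $w^*$, with probability at least $cn^{-12}$, every iterate has error greater than $n$.*

One huge loss inflates the pivot, and the pivot inflates the scale. The weight of the offending point then never falls below $c/n$.

## 5 Concluding remarks

For Gaussian inputs and independent noise, we have determined up to constants how many weighted least squares fits a given confidence requires. Below the point at which the whole design can be recovered, smooth weights, working responses and randomization save at most a constant factor over plain trimming.

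Three questions remain. Our constants are far apart, and the exact coefficient of $T^2\log n$ is unknown. We count solver calls, so the lower bound says nothing about arithmetic cost or about methods that inspect $X$ directly. Finally, heavy-tailed inputs may force more fits, and our upper bound does not cover them.

## References

[1] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114.

[2] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

[3] Bhatia, K., Jain, P., and Kar, P. (2015). Robust regression via hard thresholding. arXiv:1506.02428.

[4] Bhatia, K., Jain, P., Kamalaruban, P., and Kar, P. (2017). Consistent robust regression. In *Advances in Neural Information Processing Systems 30*.

[5] Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

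[6] Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2019). The gradient complexity of linear regression. arXiv:1911.02212.

[7] Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51(12):4203–4215.

[8] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185.

[9] Chen, X. and Dereziński, M. (2021). Query complexity of least absolute deviation regression via robust uniform convergence. arXiv:2102.02322.

[10] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland.

[11] Ene, A. and Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

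[12] Foucart, S. (2011). Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6):2543–2563.

[13] Holland, M. J. and Ikeda, K. (2017). Robust regression using biased objectives. *Machine Learning*, 106:1643–1679.

[14] Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17(18):1–40.

[15] Lugosi, G. and Mendelson, S. (2016). Risk minimization by median-of-means tournaments. arXiv:1608.00757.

[16] Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

[17] Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335.

[18] Mukhoty, B., Gopakumar, G., Jain, P., and Kar, P. (2020). Globally-convergent iteratively reweighted least squares for robust regression problems. arXiv:2006.14211.

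[19] Needell, D. and Tropp, J. A. (2009). CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26(3):301–321.

[20] Peng, L., Kümmerle, C., and Vidal, R. (2022). Global linear and local superlinear convergence of IRLS for non-smooth robust regression. arXiv:2208.11846.

[21] Rousseeuw, P. J. and Van Driessen, K. (2006). Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery*, 12:29–45.

[22] Sun, Q., Zhou, W.-X., and Fan, J. (2017). Adaptive Huber regression. arXiv:1706.06991.

[23] Tajdini, A., Lee, J. C. H., Scarlett, J., and Jamieson, K. (2026). Optimal linear regression without a variance. arXiv:2611.27983.

[24] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Standard facts

Lipschitz constants refer to the Frobenius norm $\|\cdot\|_F$, and $Z$ is a standard Gaussian $a\times b$ matrix.

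**(A1)** [10, Section II] If $F$ is $L$-Lipschitz, then $F(Z)\le\mathbf{E}F(Z)+Lu$ with probability at least $1-e^{-u^2/2}$. The same probability bound holds for $\|Z\|\le\sqrt a+\sqrt b+u$ and, if $a\ge b$, for $\sigma_{\min}(Z)\ge\sqrt a-\sqrt b-u$.

**(A2)** (Chevet's inequality [24, Theorem 8.7.1]) For bounded $\mathcal U\subset\mathbb{R}^a$ and a standard Gaussian vector $g$,

$$\mathbf{E}\sup_{v\in\mathcal U}\|Z^Tv\|\le C\Big(\sqrt b\,\sup_{v\in\mathcal U}\|v\|+\mathbf{E}\sup_{v\in\mathcal U}g^Tv\Big).$$

**(A3)** [16, Theorem 5.17] For $n\ge3$, an $L$-Lipschitz function of a Haar matrix $U\in SO(n)$ exceeds its mean by $u$ with probability at most $\exp(-cnu^2/L^2)$. The matrix $H$ is distributed as $U^TH_0U$ for a fixed projection $H_0$, and this map is 2-Lipschitz. The same bound therefore holds for Lipschitz functions of $K$. Also $\mathbf{E}K=0$.

**(A4)** [5, Chapters 2 and 9] If a rational map on an open semialgebraic set has maximal differential rank $r$, its image is semialgebraic of dimension $r$. Deleting a suitable closed semialgebraic set of smaller dimension leaves an embedded smooth $r$-manifold.

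**(A5)** (Coarea formula) For a smooth submersion $\Gamma$ from an open set into a manifold $\mathcal M$, and Borel $h\ge0$,

$$\int h=\int_{\mathcal M}\int_{\Gamma^{-1}(\zeta)}\frac{h}{\mathrm{Jac}\,\Gamma}\ d\zeta.$$

Here $\mathrm{Jac}\,\Gamma$ is the absolute determinant of $d\Gamma$ on the orthogonal complement of its kernel.

## B Proofs of results in the main text

*Proof of Lemma 6.* We show that the hypothesis at level $s+1$ implies the hypothesis at level $s$. Level zero with $q=1$ is the conclusion.

Fix a cell $\mathcal A$ of level $s$, with direction space $V$. The next query is constant on it. Write this query as $D=\mathrm{diag}(\alpha_{s+1})$ and $b=b_{s+1}$. The answer $\Gamma(X)=(w,f)$ is a rational function on $\mathcal A\cap\Omega$.

For $\zeta=(w,f)$ in its image, put $g=D(b-f)$. The fibre over $\zeta$ is $\mathcal A_\zeta\cap\Omega$, where $\mathcal A_\zeta$ is a cell of level $s+1$ with direction space

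$$V_\zeta=\{B\in V:\ Bw=0,\ B^Tg=0\}.$$

For $B\in V$, write $d\Gamma_X(B)=(\dot w,\dot f)$. Differentiating $Xw=f$ and $X^TD(b-f)=0$ gives

$$(Bw,\ B^Tg)=(\dot f-X\dot w,\ X^TD\dot f). \tag{5}$$

Hence $\ker d\Gamma_X\subseteq V_\zeta$. Equality holds because $\Gamma$ is constant on the fibre. In particular, the rank is constant on each fibre.

Let $r$ be the maximal rank, which is attained outside a proper algebraic subset. If $r=0$, then $\Gamma$ is constant, $\mathcal A$ is itself a cell of level $s+1$, and we are done. Otherwise let $\mathcal M$ be the manifold given by (A4). By the constant rank theorem, the preimage of the deleted set is null. So $\Gamma$ is a submersion into $\mathcal M$ on an open set of full measure, and this set is a union of fibres.

Fix one of these fibres, and put $V'=V\cap V_\zeta^\perp$. The map $B\mapsto(Bw,B^Tg)$ is injective on $V'$ and does not depend on $X$ within the fibre. Let $L:\mathbb{R}^{n+d}\to V'$ be a linear left inverse. By (5), the inverse of $d\Gamma_X:V'\to T_\zeta\mathcal M$ is

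$$(\dot w,\dot f)\mapsto L(\dot f-X\dot w,\ X^TD\dot f).$$

In fixed orthonormal bases, its matrix is affine in $X$. Adding $\lambda$ times a rank-one matrix to $X$ changes it by $\lambda$ times a matrix of rank at most two. Its determinant $q_\zeta(X)$ is thus a polynomial of order at most two, and $1/\mathrm{Jac}\,\Gamma=|q_\zeta|$ on the fibre.

If $q$ has order at most $2s$, then $qq_\zeta$ has order at most $2s+2$. By (A5),

$$\int_{\mathcal A}\phi|q|=\int\!\!\int_{\mathcal A_\zeta}\phi|qq_\zeta|\,d\zeta\le\int\!\!\int_{\mathcal A_\zeta}\phi'|qq_\zeta|\,d\zeta=\int_{\mathcal A}\phi'|q|.\qquad\square$$

*Proof of Lemma 7.* To form $I_t$, start from $I=I_{t-1}$. While there exist $i$ and $g\in G_t$ with $g_i=\|g\|_\infty=1$ and $\|g_I\|_\infty<n^{-2}$, add the smallest such $i$ to $I$. Each added index is new, so this terminates. The rule is semialgebraic in $g_1,\dots,g_t$, hence Borel.

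At termination, $\|g\|_\infty\le n^2\|g_{I_t}\|_\infty$ for all $g\in G_t$. Thus $g_{I_t}\mapsto e_j^Tg$ is a well-defined functional of norm at most $n^2$ for the supremum norm. Its Hahn–Banach extension is the required $c_j$.

Let $i_1,\dots,i_r$ be all the indices added, in order, with witnesses $g^{(1)},\dots,g^{(r)}\in G_T$. The $r\times r$ matrix with entries $g^{(a)}_{i_b}$ has rank at most $T$. Its strictly lower triangular part has norm at most $r/n^2\le1/n$. Its upper triangular part $U$ has unit diagonal and norm at most $n$. So all but $T$ singular values of $U$ are at most $1/n$. If $r>T$, then

$$1=\det U\le n^Tn^{-(r-T)},$$

which gives $r\le2T$. $\square$

*Proof of Lemma 8.* Note that $n\ge3$, and assume $\omega>0$. We work in the coordinates $(X,y)$, so $\epsilon=y-Xw^*$. Put $\Delta_t:=\mathrm{dist}(w^*,W_t)$ and $\tau_t:=n^{-10t}R$, and define

$$\mathcal E_t:=\left\{X\in\Omega,\ \ \Delta_t\ge\tau_t,\ \ \|X\|_F\le2n+\frac tn,\ \ \|\epsilon\|_\infty\le\frac{(t+1)R}{n}\right\}.$$

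Let $\varphi$ be the density of $X$, and let $M=\sup p$. For $J\subseteq[n]$, set

$$\Psi_J(X,y):=\varphi(X)\,M^{|J|}\prod_{i\notin J}p(\epsilon_i),\qquad Q_t(J):=\int_{\mathcal E_t}\Psi_{I_t\cup J}\,dX\,dy,$$

with $I_t$ from Lemma 7. The function $\Psi_\emptyset$ is the joint density. The function $\Psi_J$ increases with $J$ and ignores the noise coordinates in $J$. We claim that for $0\le t<T$,

$$Q_t(J)\le e^4\,4^t\sum_{j=1}^nQ_{t+1}(J\cup\{j\}). \tag{6}$$

*Step 1: reduction to a slice.* Fix $y$. By Lemma 6, it suffices to compare the integrands of (6) on a cell $\mathcal A$ of level $t$, against $|q|$ with $q$ of order at most $2t$. On $\mathcal A$, the objects $W_t,G_t,I_t,\Delta_t$ and the next query $(D,b)$ are constant. We may assume $\Delta_t\ge\tau_t$.

Let $v$ be the projection of $w^*$ onto $W_t^\perp$, so $\|v\|=\Delta_t$. The matrices $zv^T$ with $z\in G_t^\perp$ form a subspace of the direction space of $\mathcal A$. By Fubini's theorem, we may work on a single translate of this subspace, which we call the slice. We may assume that it meets $\mathcal E_t$. The restriction of $X$ to $v^\perp$ is constant on the slice.

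*Step 2: one functional controls the next fit.* Define

$$\Lambda z:=\arg\min_{w\perp v}\,(z-Xw)^TD(z-Xw).$$

This linear map is constant on the slice, and $\Lambda Xw=w$ for $w\perp v$. Since $t\le d-3$, there is a unit vector $\eta$ orthogonal to $W_t$, $v$ and $\Lambda b$. Put

$$\ell(z):=\eta^T\Lambda z,\qquad \lambda(X):=\ell(Xv).$$

Minimizing first over the component orthogonal to $v$ shows that $w_{t+1}=av+\Lambda(b-aXv)$ for some scalar $a$. Hence $\eta^Tw_{t+1}=-a\lambda$ and $v^Tw_{t+1}=a\|v\|^2$. The vector $\nu=\eta+\lambda v/\|v\|^2$ is therefore orthogonal to $W_{t+1}$, while $\nu^Tw^*=\lambda$. It follows that

$$\Delta_{t+1}\ge\frac{|\lambda|}{\sqrt{1+\lambda^2/\Delta_t^2}}.$$

As $\Delta_t\ge2\tau_{t+1}$, we obtain

$$|\lambda(X)|\ge2\tau_{t+1}\ \Longrightarrow\ \Delta_{t+1}\ge\tau_{t+1}. \tag{7}$$

*Step 3: a sparse direction that moves the functional.* The vector $z=X\eta$ is constant on the slice. It lies in $G_t^\perp$, and satisfies $\ell(z)=1$ and $\|z\|_1\le3n^{3/2}$. With the vectors $c_j$ of Lemma 7, write

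$$z=\sum_{j=1}^nz_j(e_j-c_j)+z',\qquad z':=\sum_{j=1}^nz_jc_j.$$

All $n+1$ summands lie in $G_t^\perp$, and each is supported on $I_t$ and at most one further index. Their norms add up to at most $(1+2n^2)\|z\|_1\le n^6$, and their values under $\ell$ add up to one. Rescaling a suitable summand gives an index $j$ and a vector $u$ with

$$u\in G_t^\perp,\qquad \mathrm{supp}\,u\subseteq I_t\cup\{j\},\qquad \ell(u)=1,\qquad \|u\|\le n^6.$$

*Step 4: moving mass.* Let $B:=4\tau_{t+1}uv^T/\|v\|^2$ and $1\le i\le2t+1$. Replacing $X$ by $X+iB$ stays in the slice and has three effects:

- It increases $\lambda$ by $4i\tau_{t+1}$.
- It changes $X$ by at most $8n^7\tau_{t+1}/\tau_t\le1/n$ in Frobenius norm.
- It changes $\epsilon$ by $-4i\tau_{t+1}u$, which is supported on $I_t\cup\{j\}$ and has norm at most $R/n$.

Let $\mathcal F$ be the part of $\mathcal E_t$ in the slice where $|\lambda|<2\tau_{t+1}$. By (7), the rest of $\mathcal E_t$ in the slice lies in $\mathcal E_{t+1}$. So do the translates $\mathcal F+iB$, up to null sets, and they are pairwise disjoint.

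Write $\Psi=\Psi_{I_t\cup J\cup\{j\}}$. For $X\in\mathcal F$ we have $\|X+iB\|_F^2\le\|X\|_F^2+7$, so $\Psi(X)\le e^{7/2}\Psi(X+iB)$. Since $B$ has rank one, the $(2t+1)$th finite difference of $q$ along $B$ vanishes. Thus

$$|q(X)|\le\sum_{i=1}^{2t+1}\binom{2t+1}{i}|q(X+iB)|\le4^t\sum_{i=1}^{2t+1}|q(X+iB)|.$$

Integrating over the slice gives

$$\int_{\mathcal E_t}\Psi|q|\le(1+e^{7/2}4^t)\int_{\mathcal E_{t+1}}\Psi|q|\le e^44^t\int_{\mathcal E_{t+1}}\Psi|q|.$$

Finally, $\Psi_{I_t\cup J}\le\Psi\le\sum_{j'}\Psi_{I_{t+1}\cup J\cup\{j'\}}$. This proves (6). No measurable selection of $\eta$, $j$ or $u$ is needed, because the resulting inequality on the slice does not involve them.

*Step 5: iteration.* Markov's inequality gives $\mathbf{P}\{\|X\|_F\le2n\}\ge3/4$. Since $\tau\le R/n$, we get $Q_0(\emptyset)=\mathbf{P}\,\mathcal E_0\ge1/4$.

On $\mathcal E_T$ we have $\|\epsilon\|_\infty\le R$. If $|J|\le T$, then $|I_T\cup J|\le3T$, so $Q_T(J)\le\omega^{-3T}\,\mathbf{P}\,\mathcal E_T$. Applying (6) $T$ times yields

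$$\tfrac14\le(e^4n)^T\,2^{T(T-1)}\,\omega^{-3T}\,\mathbf{P}\,\mathcal E_T.$$

The lemma follows because $\tau_T=\tau$ and $8(e^4/2)^T\le3^{5T}\le n^{5T}$. $\square$

*Proof of Theorem 4.* Conditioning on the seed extends Lemma 8 to randomized procedures.

Fix $w^\circ$ of norm $R$. Let $U$ be a Haar orthogonal $d\times d$ matrix, and let $X^\circ$ be an independent Gaussian design. Put $w^*=Uw^\circ$ and $X=X^\circ U^T$. Then $X$ is Gaussian and independent of $w^*$, and $y=X^\circ w^\circ+\epsilon$.

Condition on $X^\circ$, $\epsilon$ and the seed. The $t$th answer is $(Uw_t^\circ,X^\circ w_t^\circ)$, where $w_t^\circ$ is the fit of the same query to $X^\circ$. The vector $w_t^\circ$ is determined by the earlier answers. By induction, given all answers, $U$ is uniform among the orthogonal maps with the observed values on $w_1^\circ,\dots,w_T^\circ$.

Under this conditioning, $\widehat w$ and $\Delta_T$ are fixed, and the law of $w^*$ is invariant under reflection in $W_T$. The point $w^*$ and its reflection are $2\Delta_T$ apart. Hence $\|\widehat w-w^*\|\ge\Delta_T$ with conditional probability at least $1/2$. Lemma 8 now gives the stated bound on average over $w^*$, and so for some $w^*$.

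For the density (3), $\mathbf{P}\{|\epsilon_1|>u\}=(1+u)^{-3}$, so $\tau=n$ is admissible. Then $\omega=(1+n^{10T+1})^{-4}\ge n^{-48T}$, and the bound is at least $n^{-T^2-6T-144T^2}\ge n^{-151T^2}$. $\square$

*Proof of Lemma 9.* Let $w$ be the fit, and put $h=d/n\le1/2$, $f=X(w-w^*)$ and $r=\epsilon-f$. The normal equations say $H(r-r_S)=0$. Equivalently,

$$f=Hz=hz+Kz,\qquad z:=\epsilon_{S^c}+f_S.$$

For $i\in S$ this gives $f_i=(Kz)_i/(1-h)$. For $i\notin S$ it gives $f_i=h\epsilon_i+(Kz)_i$. In both cases,

$$\tfrac12|\epsilon_i|-2|(Kz)_i|\le|r_i|\le|\epsilon_i|+2|(Kz)_i|. \tag{8}$$

Put $\mu=|Kz|_j$, so $\|f_S\|\le2\mu$. Since $z=\epsilon_{O\setminus S}+\xi_{S^c}+f_S$ and $\|K\|\le1$,

$$\mu\le|K\epsilon_{O\setminus S}|_j+\|\xi\|+2\kappa_j\mu,\qquad\text{so}\qquad\mu\le2|K\epsilon_{O\setminus S}|_j+2\|\xi\|.$$

The sets $O\setminus S^+$ and $S^+\setminus O$ have equal size, so $\|r_{O\setminus S^+}\|\le\|r_{S^+\setminus O}\|$. By (8),

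$$\tfrac12\|\epsilon_{O\setminus S^+}\|-2\mu\le\|\xi\|+2\mu.$$

Substituting the bound on $\mu$ finishes the proof. $\square$

*Proof of Theorem 10.* We have $m\le5k\le5c_0n$. The default value of $N$ satisfies (4), because Chebyshev's inequality bounds the left side by $n^{-N^2}$. Let $O_j$ index the $j$ largest $|\epsilon_i|$, and put $\xi^{(j)}=\epsilon-\epsilon_{O_j}$. We use at most nine events, each failing with probability at most $e^{-m}$. This suffices, since $9e^{-m}\le\delta$.

*Step 1: three events for the noise.*

(i) $\|\xi^{(m)}\|\le3\sigma\sqrt n$. To see this, put $b^2=7\sigma^2n/m$ and $Y=\sum_i\min\{\epsilon_i^2/b^2,1\}$. Then $\mathbf{E}e^{2Y}\le\exp((e^2-1)m/7)\le e^m$, so $\mathbf{P}\{Y\ge m\}\le e^{-m}$. When $Y<m$, fewer than $m$ entries exceed $b$ in magnitude, and the squares of the others add up to at most $mb^2$.

(ii) Fewer than $N$ entries exceed $\sigma n^N$ in magnitude. This follows from (4) and a union bound.

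(iii) Fewer than $m_0$ entries exceed $\sigma\sqrt n\,e^{m/(2m_0)}$ in magnitude, by Chebyshev's inequality and a union bound. Hence $\|\xi^{(m_0)}\|\le\sigma ne^{m/(2m_0)}$.

*Step 2: two events for $K$.* By (A3), $u^TKv$ is centred and sub-Gaussian with variance proxy $C/n$, for fixed unit vectors $u,v$. Using $1/4$-nets, $\kappa_j$ is at most twice the maximum of $(9en/j)^{2j}$ such variables. So $\mathbf{E}\kappa_j\le C\sqrt{j\log(en/j)/n}$. As $\kappa_m$ is 1-Lipschitz, (A3) gives the event

$$\kappa_m\le C\sqrt{m\log(en/m)/n}\le1/64, \tag{9}$$

where the last inequality holds for small $c_0$.

If $m>n^{0.9}$, condition on $\epsilon$ and consider $F:=\sum_{i\in O_{m_0}}|Ke_i|_{m_0}$. This function is $\sqrt{m_0}$-Lipschitz, and its mean is at most $m_0\mathbf{E}\kappa_{m_0}$. So (A3) gives the event

$$F\le Cm_0^{3/2}\sqrt{\frac{\log n}{n}}+C\sqrt{\frac{m_0m}{n}}\le Cn^{0.4}\sqrt{\log n}. \tag{10}$$

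*Step 3: counting fast rounds.* Consider a phase, meaning a maximal run of rounds with the same trimming level $j$. Within it, put

$$a_t:=\|\epsilon_{O_j\setminus S_t}\|,\qquad L_j:=\max\{72\|\xi^{(j)}\|,\sigma\}.$$

By Lemma 9 and (9), $a_{t+1}\le a_t/4+L_j/4$. Once $a_t\le L_j$, this bound persists. Call round $t$ *active* if $a_{t+1}>L_j$. The active rounds form an initial segment of the phase, and in each of them

$$a_{t+1}\le a_t/2,\qquad a_{t+1}\le22\,|K\epsilon_{O_j\setminus S_t}|_j. \tag{11}$$

The second bound follows from Lemma 9, because $18\|\xi^{(j)}\|<a_{t+1}/4$.

For an absolute constant $\theta\in(0,1/40]$ chosen below, call an active round *fast* if $a_{t+1}\le n^{-\theta}a_t$. In an active round, $a_t>\sigma$. Also $|\epsilon_i|\le a_t\le n|\epsilon_i|$, where $\epsilon_i$ is the largest entry of $\epsilon_{O_j\setminus S_t}$ in magnitude.

By (ii), $\log_n(a_t/\sigma)$ therefore lies either in $[0,N+1]$ or in one of at most $N-1$ further unit intervals, which do not depend on $t$. It decreases in every active round, and by at least $\theta$ in a fast one. So a phase has at most $2N(1+1/\theta)$ fast rounds.

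*Step 4: counting the other rounds.* Suppose $m\le n^{0.9}$, so there is one phase. By (9) and (11), every active round has

$$a_{t+1}/a_t\le\min\{1/2,\ Cn^{-0.04}\}\le n^{-\theta},$$

provided $\theta$ is a small enough absolute constant. All active rounds are then fast.

Suppose instead $m>n^{0.9}$, so $N\ge n^{0.45}/\sqrt{\log n}$. Summing (11) over the active rounds of the first phase gives

$$\sum_t\frac{a_{t+1}}{a_t}\le22\sum_{i\in O_{m_0}}|Ke_i|_{m_0}\sum_{t:\,i\notin S_t}\frac{|\epsilon_i|}{a_t}\le44F.$$

The inner sum is at most two, because each term is at most one and $a_t$ at least halves in each round. By (10), the number of active rounds that are not fast is at most

$$44Fn^\theta\le Cn^{0.425}\sqrt{\log n}\le CN.$$

For large $C_0$, the first phase thus ends with a set $S$ satisfying

$$\|\epsilon_{S^c}\|\le L_{m_0}+\|\xi^{(m_0)}\|\le73\,\sigma ne^{m/(2m_0)},$$

by (iii). This bounds the initial value of $a_t$ in the second phase. By halving, that phase has at most $\log_2(73n)+m/m_0$ active rounds. This is at most $CN$, because $m/m_0\le\sqrt m\,n^{-0.1}$.

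In either case, for large $C_0$, the final set $S=S_T$ satisfies $\|\epsilon_{O_m\setminus S}\|\le L_m\le216\,\sigma\sqrt n$, by (i).

*Step 5: the last fit.* Write $O=O_m$ and $\xi=\xi^{(m)}$, and let $X_J$ consist of the rows of $X$ in $J$. Condition on $\epsilon$. By (A1), for small $c_0$ we have the three events

$$\sigma_{\min}(X)\ge\sqrt n/4,\qquad\|X_O\|\le C\sqrt{d+m},\qquad\|X^T\xi\|\le C\sqrt{d+m}\,\|\xi\|.$$

For $|J|\le m$, Cauchy–Schwarz gives $g^T\xi_J\le\sqrt m\,(\sum_i\xi_i^2g_i^2)^{1/2}$. For standard Gaussian $g$, the right side has mean at most $\sqrt m\|\xi\|$. So (A2), and (A1) with Lipschitz constant $\|\xi\|$, give the ninth event

$$\max_{|J|\le m}\|X^T\xi_J\|\le C\sqrt{d+m}\,\|\xi\|.$$

Since $\epsilon_{S^c}=\epsilon_{O\setminus S}+\xi-\xi_S$, these bounds yield $\|X^T\epsilon_{S^c}\|\le C\sigma\sqrt{n(d+m)}$.

By (9), $\|H_{S,S}\|\le3/4$. Hence $X_{S^c}^TX_{S^c}\succeq X^TX/4\succeq(n/64)I$, and

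$$\|w_T-w^*\|=\|(X_{S^c}^TX_{S^c})^{-1}X^T\epsilon_{S^c}\|\le C\sigma\sqrt{(d+m)/n}.$$

As $m\le5k$, this is (1). $\square$

*Proof of Theorem 3.* Theorem 10 gives $T^*\le C(1+\sqrt{k/\log n})$.

For the bound $T^*\le d$, use equal weights and $b_t=e_t$ for $t\le d$. The fits $(X^TX)^{-1}x_t$ are linearly independent on $\Omega$, so the equations $Xw_t=f_t$ determine $X$. The learner can then simulate Algorithm 1 with no further queries.

For the lower bound, take the density (3). The right side of (1) is less than $n$. By Theorem 4, either $T^*\ge d-1$ or $151(T^*)^2\log n\ge k$. Together with $T^*\ge1$, this proves the claim. $\square$

*Proof of Corollary 11.* The value $\tau=\sigma n$ is admissible in Theorem 4 by Chebyshev's inequality, and it exceeds the right side of (1). We have $\log(1/\omega)=\log^\beta(1+R)\le C_\beta(T\log n)^\beta$. A successful procedure with $T\le d-2$ must therefore satisfy $k\le C_\beta T^{1+\beta}\log^\beta n$.

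Conversely, $\mathbf{P}\{|\epsilon_1|>u\}\le C_\beta\exp(-\tfrac12\log^\beta(1+u))$. For $N\ge C_\beta$, the left side of (4) is thus at most $\exp(-c_\beta N^{1+\beta}\log^\beta n)$. So (4) holds for some

$$N\le C_\beta\left(1+(k/\log^\beta n)^{1/(1+\beta)}\right).$$

Since $m\le5k\le n^{0.9}$, Theorem 10 applies. The bound $d$ follows as in the previous proof. $\square$

*Proof of Proposition 12.* Put $\theta=10^{-6}$ and $R=10^8n^4$. Consider the following conditions on the design:

(a) $\|X\|_F\le n$, $\ \|x_1\|\ge1/10$, and $H_{11}\le3/4$.

(b) For every $J$ with $|J|\ge n/3$, every sign vector in $\{\pm1\}^J$ is farther than $\theta\sqrt{|J|}$ from the column space of $X_J$.

The three parts of (a) fail with probabilities at most $1/6$, $0.08$ and $2/9$.

For (b), fix $J$ and a sign vector. The squared distance divided by $|J|$ has the law of $Y/(Y+Y')$, where $Y$ and $Y'$ are independent chi-squared variables with $a=|J|-d\ge n/6$ and $d$ degrees of freedom. It is at most $\theta^2$ with probability at most

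$$\mathbf{E}\exp\left(\tfrac14Y'-\tfrac14(\theta^{-2}-1)Y\right)\le2^{d/2}(2\theta^2)^{a/2}\le2^{n/2}\theta^{n/6}.$$

A union bound over at most $3^n$ choices shows that (b) fails with probability at most $(3\sqrt2/10)^n<0.01$. So (a) and (b) hold together with probability at least $1/2$.

Independently, with probability at least $cn^{-12}$, we have $|\epsilon_1|\ge R$ and $\|\epsilon_{[n]\setminus\{1\}}\|\le n$. Assume all these events.

Let $r$ be the residual vector of any $w$. Then

$$\sqrt{n\gamma}=\|r\|\ge\|(I-H)\epsilon\|\ge R/2-n\ge R/3.$$

We claim that $s\ge\theta\gamma/2$. Otherwise there is a set $J$, not containing $1$, with $|J|\ge n/2-1\ge n/3$, on which $\big||r_i|/\sqrt\gamma-1\big|\le\theta/2$. The sign vector of $r$ on $J$ is then within

$$\tfrac12\theta\sqrt{|J|}+\|\epsilon_J\|/\sqrt\gamma\le\tfrac12\theta\sqrt{|J|}+3n^{3/2}/R\le\theta\sqrt{|J|}$$

of the column space of $X_J$, contradicting (b).

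Since $|l_i-\gamma|\le n\gamma$, every $u_i$ in (2) has magnitude at most $2n/\theta$. The ratio $\psi(u)/u$ decreases from one as $|u|$ grows, and $\psi(2n/\theta)\ge1$. Hence all weights, in all rounds, lie in $[\theta/(2n),1]$.

Let $w$ be a fit with such a weight matrix $D$, so $X^TD\epsilon=X^TDX(w-w^*)$. If $\|w-w^*\|\le n$, isolating the first observation gives

$$\frac{\theta}{2n}\cdot\frac{R}{10}\le\alpha_1|\epsilon_1|\,\|x_1\|\le n^2+n^3.$$

The left side equals $5n^3$, a contradiction. $\square$
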